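# Sampling from Watson Distributions of Any Rank with Rejection Constant Close to One

Claude

*Autonomous unpublished manuscript*

A Preprint

**Abstract**

The matrix Watson distribution of an orthonormal $d\times r$ frame $X$ has density proportional to $\exp(\kappa\|\mu'X\|_F^2)$, where $\mu$ is a fixed orthonormal $d\times s$ frame. For the classical case $r=s=1$, Sablica, Hornik and Leydold showed that the angular central Gaussian envelope has a worst-case rejection constant of about $\sqrt{de/2}$. We construct an exact sampler whose rejection constant is at most $1+\varepsilon$ for all $\kappa\in\mathbb R$ and all $1\le r\le\min(s,d-s)$. Costs are counted in real arithmetic, with the gamma function and standard univariate variates at unit cost, and the bounds do not depend on $\kappa$. For $\varepsilon=e^{-s}$, one sample takes $O(drs)$ expected operations including the setup. For $s=r$ this is the order of the usual generator for a uniform frame. For $r=s=1$ we obtain a rejection constant of at most $1+e^{-d}$ at cost $O(d)$. In contrast, the best matrix angular central Gaussian envelope has a worst-case rejection constant of at least $(d/s)^{r(r+1)/4}$, and we determine it exactly.

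**Keywords** Rejection sampling · Watson distribution · Grassmann manifold · Jacobi ensemble · Uniformly fast generators

## 1 Introduction

The Watson distribution describes a random axis that is attracted to, or repelled by, a given axis. Replacing the two axes by subspaces gives a basic model for subspace-valued data. Bootstrap and Bayesian computations often need a single draw for each of many parameter values. A generator for such tasks should be fast uniformly in the parameters, with its setup included.

On the sphere in $\mathbb R^d$, Kent et al. (2018) proposed rejection from an angular central Gaussian (ACG) envelope. Sablica et al. (2022, Theorems 1 and 2) proved that for the Watson distribution its rejection constant is monotone on each side of $\kappa=0$, with a supremum asymptotic to $\sqrt{de/2}$. This gives them a cost of $O(d^{3/2})$ per sample. Their second method reaches small rejection constants through an adaptive univariate hat, but they give no uniform bound for its setup. Power (2026a) proved the bound $1.32\sqrt d$ for the ACG method and all Bingham distributions. Ge et al. (2021) obtain a bounded rejection constant, at a cost that grows with the concentration. For subspaces of dimension $r\ge2$, Hoff (2009) uses Markov chains. Kent et al. (2018) propose a matrix ACG envelope without a bound on its efficiency.

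Our main result, Theorem 3, replaces $\sqrt{de/2}$ by $1+e^{-d}$ at total cost $O(d)$, uniformly in $\kappa$. It also covers higher ranks, where the problem no longer reduces to one variable. For a random $r$-dimensional subspace and a fixed $s$-dimensional one with $r\le\min(s,d-s)$, the rejection constant is at most $1+e^{-s}$ at total cost $O(drs)$, in the cost model of Section 2. As preparation, Section 3 extends the two theorems of Sablica et al. (2022) to these ranks and shows that no ACG envelope can achieve such a bound.

The generator builds on the tridiagonal model of Killip and Nenciu (2004) and its bidiagonal form due to Edelman and Sutton (2008). Gautier et al. (2021) ran Markov chains on tridiagonal models to sample tilted ensembles approximately. Mixture expansions and polynomial proposals on the sphere appear in Kume and Walker (2009) and Ge et al. (2021). The additional ingredient here is a polynomial hat for the exponential function whose number of terms is bounded independently of $\kappa$.

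## 2 The matrix Watson distribution

Let $\upsilon$ be the uniform distribution on the set of *$r$-frames* $\{X\in\mathbb R^{d\times r}:X'X=I\}$. Fix an $s$-frame $\mu$ and write $P=\mu\mu'$ and $T=T(X)=X'PX$. The *matrix Watson distribution* with concentration $\kappa\in\mathbb R$ has the $\upsilon$-density

$$\frac{e^{\kappa\operatorname{tr}T}}{Z(\kappa)},\qquad Z(\kappa)=\int e^{\kappa\operatorname{tr}T}\,d\upsilon .$$

The density depends only on the column space of $X$. This is the matrix Bingham distribution (Chikuse, 2003) with parameter $\kappa P$, and it is the Watson distribution when $r=s=1$. Throughout we assume

$$1\le r\le\min(s,d-s),\tag{1}$$

and we put $a=s/2$, $b=(d-s)/2$ and $c=d/2$.

Let $\Gamma_r(y)=\pi^{r(r-1)/4}\prod_{j=0}^{r-1}\Gamma(y-j/2)$. Under $\upsilon$, the matrix $T$ has the matrix beta density

$$\frac{\Gamma_r(c)}{\Gamma_r(a)\Gamma_r(b)}\,|T|^{a-(r+1)/2}\,|I-T|^{b-(r+1)/2},\qquad 0<T<I.\tag{2}$$

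Its eigenvalues $t_1,\dots,t_r$, taken in random order, have density proportional to

$$\prod_i t_i^{(s-r-1)/2}(1-t_i)^{(d-s-r-1)/2}\prod_{i<j}|t_i-t_j|,\tag{3}$$

see Muirhead (1982, Section 3.3). The substitution

$$(P,s,\kappa)\mapsto(I-P,\;d-s,\;-\kappa)\tag{4}$$

changes neither the distribution nor condition (1).

Pairs $1\le r,s\le d-1$ outside (1) can be reduced to (1), at the price of additional linear algebra, by two operations. First, the orthogonal complement of $X$ is matrix Watson with parameters $(d-r,s,-\kappa)$. Second, $r$ and $s$ can be exchanged. Draw a matrix Watson $s$-frame $Y$ about a fixed $r$-frame $X_0$, and draw $Q$ uniformly among the orthogonal matrices with $QY=\mu$. Then $Q$ has Haar density proportional to $\exp(\kappa\|\mu'QX_0\|_F^2)$, so $QX_0$ has the required law.

We count real arithmetic operations, comparisons, rounding, and evaluations of $\exp$, $\log$ and $\Gamma$ at unit cost. The same applies to uniform, normal and beta variates, for which uniformly fast generators exist (Devroye, 1986). Multiplying a $d\times r$ matrix by $P$ or $I-P$ costs $O(drs)$. All constants in $O(\cdot)$ are absolute. The *rejection constant* of a sampler is its expected number of proposals per accepted draw.

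## 3 Simulating with a matrix angular central Gaussian envelope

For positive definite $\Omega$, the matrix ACG distribution has the $\upsilon$-density

$$f_\Omega(X)=|\Omega|^{r/2}|X'\Omega X|^{-c}$$

(Chikuse, 2003). To sample it, orthonormalize $r$ independent $N(0,\Omega^{-1})$ vectors and multiply on the right by a uniform orthogonal $r\times r$ matrix.

We write the envelope of Kent et al. (2018) in a form suited to the Watson case. Let $m=m(\kappa)$ be the unique solution in $(0,1)$ of

$$\kappa=\frac b{1-m}-\frac am,\qquad\text{that is,}\qquad m=\frac{2a}{c-\kappa+\sqrt{(c-\kappa)^2+4a\kappa}},\tag{5}$$

and put

$$\Omega(\kappa)=\frac a{cm}P+\frac b{c(1-m)}(I-P).$$

The eigenvalues of $X'\Omega(\kappa)X$ are $1-\kappa(t_i-m)/c$. From $\log y\le y-1$ we get

$$e^{\kappa\operatorname{tr}T}\le K(\kappa)f_{\Omega(\kappa)}(X),\qquad K(\kappa)=\left[e^{\kappa m}\Big(\frac{cm}a\Big)^a\Big(\frac{c(1-m)}b\Big)^b\right]^r,\tag{6}$$

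with equality when $T=mI$. The rejection constant is $\mathcal M(\kappa)=K(\kappa)/Z(\kappa)$.

From now on, $U_1$ and $U_2$ denote independent uniform $r$-frames in the range and in the kernel of $P$. They are obtained at cost $O(drs)$ by orthonormalizing $PG$ and $(I-P)G$, where $G$ is a standard Gaussian $d\times r$ matrix.

**Proposition 1.** *No matrix ACG envelope has a rejection constant below $\mathcal M(\kappa)$.*

*Proof.* The random frame $X=\sqrt m\,U_1+\sqrt{1-m}\,U_2$ gives equality in (6). With $\Omega=\Omega(\kappa)$, the matrix

$$Y=\Omega^{1/2}X=\sqrt{a/c}\,U_1+\sqrt{b/c}\,U_2$$

is a frame, and $\mathbb E\,YY'=(r/d)I$. Write any other parameter as $\tilde\Omega=\Omega^{1/2}W\Omega^{1/2}$. Jensen's inequality, applied in an eigenbasis of $Y'WY$, gives $\log|Y'WY|\ge\operatorname{tr}(Y'(\log W)Y)$. Hence

$$\mathbb E\log\frac{f_{\tilde\Omega}(X)}{f_\Omega(X)}=\frac r2\log|W|-c\,\mathbb E\log|Y'WY|\le0 .$$

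Thus $f_{\tilde\Omega}\le f_\Omega$ at some point where (6) is an equality. All densities involved are continuous, and the claim follows. □

For $r=s=1$ the next two theorems reduce to those of Sablica et al. (2022). Their monotonicity proof uses a bound on a ratio of Kummer functions. We integrate by parts instead, as Power (2026b) does for the von Mises–Fisher distribution.

**Theorem 1.** *Under (1), $\mathcal M(0)=1$, and $\mathcal M$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$.*

*Proof.* We have $m(0)=a/c$, so $\mathcal M(0)=1$. By (5), the expression for $K$ is stationary in $m$, so $(\log K)'=rm$. Also $(\log Z)'=rg$, where $g=\mathbb E\,t_1$ under the matrix Watson law.

Choose coordinates in which $P$ projects onto the first $s$ axes, and let $\Pi=XX'$. Take $k\le s<l$. Under rotation in the $(k,l)$-plane, $\Pi_{kl}$ has derivative $\Pi_{ll}-\Pi_{kk}$ and $\operatorname{tr}T$ has derivative $2\Pi_{kl}$. The $\upsilon$-integral of $\Pi_{kl}e^{\kappa\operatorname{tr}T}$ is unchanged by the rotation, so

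$$2\kappa\,\mathbb E\,\Pi_{kl}^2=\mathbb E\,\Pi_{kk}-\mathbb E\,\Pi_{ll}.$$

Since $\sum_{k\le s<l}\Pi_{kl}^2=\operatorname{tr}(T-T^2)$, summation gives $\kappa\,\mathbb E[t_1(1-t_1)]=cg-a$. For $q(y)=\kappa y(1-y)+a-cy$, this says

$$q(g)=\kappa\operatorname{Var}(t_1).$$

By (5), $q$ is positive on $(0,m)$ and negative on $(m,1)$. Therefore $(\log\mathcal M)'=r(m-g)$ has the sign of $\kappa$. □

**Theorem 2.** *Assume (1) and let $\gamma(y)=\Gamma_r(y)(e/y)^{ry}$. Then*

$$\lim_{\kappa\to-\infty}\mathcal M(\kappa)=\frac{\gamma(b)}{\gamma(c)},\qquad \lim_{\kappa\to\infty}\mathcal M(\kappa)=\frac{\gamma(a)}{\gamma(c)},$$

*and*

$$(d/s)^{r(r+1)/4}\le\frac{\gamma(a)}{\gamma(c)}\le2^{rc}.\tag{7}$$

*Proof.* Let $\kappa=-\lambda\to-\infty$. Matrices $T$ with an eigenvalue above $1/2$ contribute at most $e^{-\lambda/2}$ to $Z(-\lambda)$. On the remaining set, the factor of (2) involving $I-T$ is bounded. Rescaling $T$ by $\lambda$ and using dominated convergence gives

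$$Z(-\lambda)\sim\lambda^{-ra}\,\Gamma_r(c)/\Gamma_r(b).$$

By (5) we have $\lambda m\to a$, so $K(-\lambda)\sim[e^{-a}(c/\lambda)^a(c/b)^b]^r$. This proves the first limit, and (4) gives the second.

For (7) we use the standard digamma bounds $\psi(y)<\log y-1/(2y)$ and $\psi(y+1/2)>\log y$, valid for $y>0$. The first gives, for $y\ge a$,

$$(\log\gamma)'(y)=\sum_{j=0}^{r-1}\big(\psi(y-j/2)-\log y\big)\le-\sum_{j=0}^{r-1}\frac{j+1}{2y}=-\frac{r(r+1)}{4y}.$$

Integration over $[a,c]$ yields the lower bound. The second gives, for $y\ge1/2$,

$$\frac{\Gamma(y+b)}{\Gamma(y)}\ge\frac{\Gamma(b+1/2)}{\Gamma(1/2)}\ge(b/e)^b.$$

Taking $y=a-j/2$ for $0\le j<r$, we find $\gamma(a)/\gamma(c)\le(c^c/(a^ab^b))^r\le2^{rc}$. □

The worst case of the ACG method is therefore exponential in $r^2$ when $s\le d/2$. We will use this envelope only for a far tail.

## 4 Simulating with beta mixtures from the bidiagonal model

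For $\kappa=0$ the target is uniform. By (4) we may therefore assume $\kappa>0$ in the construction that follows.

### 4.1 The bidiagonal model

Let $\nu$ be the law of independent variables $p_k\sim\operatorname{Beta}(\alpha_k,\beta_k)$, $1\le k\le2r-1$, where

$$(\alpha_{2j-1},\beta_{2j-1})=\Big(\frac{s-j+1}2,\frac{d-s-j+1}2\Big),\qquad(\alpha_{2j},\beta_{2j})=\Big(\frac{r-j}2,\frac{d-r-j+1}2\Big).$$

Put $p_0=0$ and $\zeta_k=(1-p_{k-1})p_k$. Let $B_1$ be the upper bidiagonal $r\times r$ matrix with diagonal entries $\sqrt{\zeta_{2j-1}}$ and superdiagonal entries $\sqrt{\zeta_{2j}}$.

**Proposition 2** (Killip and Nenciu, 2004, Theorem 2, rescaled to $[0,1]$)**.** *If $p\sim\nu$, the eigenvalues of $B_1'B_1$ have density proportional to (3).*

Put $q_k=1-p_k$ for odd $k$ and $q_k=p_k$ for even $k$, and let $\eta_k=(1-q_{k-1})q_k$. Let $B_2$ be upper bidiagonal with diagonal entries $\sqrt{\eta_{2j-1}}$ and superdiagonal entries $-\sqrt{\eta_{2j}}$. The identities

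$$\zeta_{2j-1}+\eta_{2j-1}=1-p_{2j-2},\qquad\zeta_{2j}+\eta_{2j}=p_{2j},\qquad\zeta_{2j-1}\zeta_{2j}=\eta_{2j-1}\eta_{2j}$$

show that $B_1'B_1+B_2'B_2=I$. Let $V$ be a uniform orthogonal $r\times r$ matrix, with $p,U_1,U_2,V$ independent, and define the frame

$$X=(U_1B_1+U_2B_2)V.\tag{8}$$

**Lemma 1.** *If $p$ has $\nu$-density $\varphi(\sum_k\zeta_k)$, then the frame (8) has $\upsilon$-density $\varphi(\operatorname{tr}T)$.*

*Proof.* We have $T=V'B_1'B_1V$, so $\operatorname{tr}T=\sum_k\zeta_k$. It therefore suffices to treat $\varphi=1$.

Consider the compact group of maps $X\mapsto Q_1XQ_2$, with $Q_1,Q_2$ orthogonal and $Q_1P=PQ_1$. Two frames for which $T$ has the same spectrum lie in one orbit. Indeed, a right multiplication makes the matrices $T$ equal. The projections of the two frames onto the range of $P$ then have equal Gram matrices, and so do their projections onto the kernel.

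An invariant law is thus determined by the law of the spectrum of $T$. Both $\upsilon$ and the law of (8) are invariant, so they agree by Proposition 2. □

It remains to sample $p$ from the tilted law

$$d\nu_\kappa=Z(\kappa)^{-1}\prod_ke^{\kappa\zeta_k}\,d\nu .$$

### 4.2 Location of the entries

Let $u=\|B_2\|^2$ be the largest eigenvalue of $I-T$. Put $z_k=\kappa$ for odd $k$ and $z_k=0$ for even $k$. The next two lemmas place $\kappa\zeta_k$ near $z_k$, in a window whose length does not depend on $\kappa$.

**Lemma 2.** *For every $k$, $\big|\sqrt{\kappa\zeta_k}-\sqrt{z_k}\big|\le2\sqrt{\kappa u}$.*

*Proof.* It suffices to show $|\zeta_k-z_k/\kappa|\le4u$, which is clear if $u>1/4$. Let $u\le1/4$. Every $\eta_k$ is a squared entry of $B_2$, so $\eta_k\le u$. From $q_0=0$ and $q_k=\eta_k/(1-q_{k-1})$, induction gives $q_k\le2u$. For odd $k$ we get $\zeta_k=(1-q_{k-1})(1-q_k)\ge1-4u$. For even $k$ we get $\zeta_k=q_{k-1}q_k\le4u^2$. □

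**Lemma 3.** *If $D\ge5d$, then $\nu_\kappa(\kappa u>D)\le7e^{-D/4}$.*

*Proof.* We may assume $\kappa>D$. Put $u_i=1-t_i$. By (3), the conditional density of $u_1$ given $u_2,\dots,u_r$ is proportional to

$$w(v)=v^\alpha(1-v)^\beta e^{-\kappa v}\prod_{j\ge2}|v-u_j|,$$

where $\alpha=(d-s-r-1)/2$ and $\beta=(s-r-1)/2$. By (1), both exponents are at least $-1/2$, and $\alpha_++r-1\le c$.

Let $h=c/\kappa<1/10$, and write $\mathcal G(f)=\exp\big(h^{-1}\int_0^h\log f\big)$ for the geometric mean on $[0,h]$. For $\xi\ge0$,

$$\mathcal G(|\cdot-\xi|)\ge\frac{\max(h,\xi)}{2e}.$$

For $\xi\le h$ this follows by integration, the minimum being at $\xi=h/2$. For $\xi>h$ it follows from $\xi-v\ge\xi(1-v/h)$.

Now let $v=yh<1$ with $y\ge1$. Then $|v-\xi|\le y\max(h,\xi)\le2ey\,\mathcal G(|\cdot-\xi|)$. Likewise, the factors $v^\alpha$, $(1-v)^\beta$ and $e^{-\kappa v}$, each divided by its geometric mean, are at most $(2ey)^{\alpha_+}$, $(1-v)^{-1/2}$ and $e^{c/2-cy}$. Jensen's inequality gives $\int_0^1w\ge h\,\mathcal G(w)$. Hence

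$$\frac{w(v)}{\int_0^1w}\le\frac{(2ey)^ce^{c/2-cy}}{h\sqrt{1-v}}.$$

If $\kappa v\ge D$, then $y\ge10$ and $\log(2ey)+1/2\le y/2$. The conditional density is then at most $c^{-1}\kappa e^{-\kappa v/2}(1-v)^{-1/2}$.

Integrate this bound over $v>D/\kappa$. The part with $v\le1/2$ contributes at most $2\sqrt2\,e^{-D/2}/c$. On the part with $v>1/2$ we have

$$\kappa e^{-\kappa v/2}\le\kappa e^{-\kappa/8}e^{-D/4}\le(8/e)\,e^{-D/4},$$

so it contributes at most $(8\sqrt2/e)\,e^{-D/4}/c$. The total is at most $7e^{-D/4}/c$. A union bound over the $r\le c$ eigenvalues completes the proof. □

### 4.3 Sparse hats for the exponential function

We thin the exponential series by the classical device of series multisection. Let $N$ be Poisson with mean $z$, and write $\operatorname{po}_z(n)=e^{-z}z^n/n!$. Applying $\log y\le y-1$ with $y=\sqrt{z/n}$ gives

$$e^{-z}(ez/n)^n\le e^{-(\sqrt n-\sqrt z)^2},\tag{9}$$

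where the power is read as $1$ for $n=0$. With Chernoff's bound this yields, for $y\ge0$,

$$\Pr(\sqrt N\ge\sqrt z+y)\le e^{-y^2},\qquad\Pr(\sqrt N\le\sqrt z-y)\le e^{-y^2}.\tag{10}$$

Next let $h\ge1$ and $l$ be integers, and suppose $L\ge2$ and $8z\ge Lh^2$. Average the generating function of $N$ over the $h$-th roots of unity, and use $1-\cos2\pi y\ge8y^2$ for $|y|\le1/2$. This gives

$$\big|h\Pr(N\equiv l\bmod h)-1\big|\le2\sum_{j\ge1}e^{-8zj^2/h^2}\le3e^{-L}.\tag{11}$$

**Lemma 4.** *Let $L\ge4$ be an integer, let $\sqrt L\le R\le\bar R$ and $z_*\ge0$, and put $\rho(z)=|\sqrt z-\sqrt{z_*}|$. There is a polynomial $H$ with nonnegative coefficients such that, for $z\ge0$,*

1. *$H(z)\ge e^z$ if $\rho(z)\le\bar R$;*
2. *$H(z)\le(1+35e^{-L})\,e^z$ if $\rho(z)\le R$;*
3. *$H(z)\le25\,e^z$ always.*

*It has $O(R\sqrt L+\bar R)$ nonzero terms and can be computed in $O(R^2+\bar R)$ operations.*

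*Proof.* We first construct a polynomial $A$ with nonnegative coefficients and $O(R\sqrt L)$ terms such that

$$|e^{-z}A(z)-1|\le5e^{-L}\ \text{ if }\rho(z)\le3R,\qquad e^{-z}A(z)\le2\ \text{ for all }z\ge0.\tag{12}$$

*Case $\sqrt{z_*}\ge10R$.* Let $h=\lfloor\sqrt{z_*/L}\rfloor$ and

$$A(z)=h\sum_{h\mid n,\ \rho(n)\le5R}\frac{z^n}{n!}.$$

The range of $n$ has length $20R\sqrt{z_*}$, so there are $O(R\sqrt L)$ terms.

Suppose $\rho(z)\le3R$. Then $8z\ge z_*\ge Lh^2$, and by (11) the unrestricted sum $h\sum_{h\mid n}\operatorname{po}_z(n)$ is within $3e^{-L}$ of $1$. For an omitted multiple $n$, consider the $h$ consecutive integers that start at $n$ and run towards $z$. Each of the two intervals forming $\{4R\le\rho\le5R\}$ has length at least $R\sqrt{z_*}\ge h$. These blocks of integers therefore lie in $\{\rho\ge4R\}$, and they are disjoint. Since $\operatorname{po}_z$ increases towards $z$, the omitted terms total at most $\Pr(\rho(N)\ge4R)$. By (10) this is at most $2e^{-L}$, which proves the first part of (12).

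The superlevel sets of a unimodal sequence are intervals, and $k$ consecutive integers contain at most $k/h+1$ multiples of $h$. Hence, for every $z$,

$$e^{-z}A(z)\le1+h\max_{n\ge z_*/4}\operatorname{po}_z(n)\le2,$$

where we used $\operatorname{po}_z(n)\le(2\pi n)^{-1/2}$.

*Case $\sqrt{z_*}<10R$.* Here the spacing has to grow with $n$. Put $v_0=0$ and $v_i=16L\cdot4^i$ for $i\ge1$. Let $i_0\ge0$ be the least index with $v_{i_0+1}\ge169R^2$, so that $v_{i_0+1}=O(R^2)$. Define

$$A(z)=\sum_{i=0}^{i_0}2^i\sum_{2^i\mid n,\ n\le5v_{i+1}}\Pr\big(v_i\le\operatorname{Bin}(n,\tfrac12)<v_{i+1}\big)\frac{z^n}{n!}.$$

There are $O(L2^{i_0})=O(R\sqrt L)$ terms. The coefficients take $O(\sum_iv_{i+1})=O(R^2)$ operations, by the recursion

$$\Pr(\operatorname{Bin}(n+1,\tfrac12)\ge v)=\Pr(\operatorname{Bin}(n,\tfrac12)\ge v)+2^{-n-1}\binom n{v-1}.$$

Write $N=N_1+N_2$ with independent Poisson variables of mean $z/2$. Let $E_i=\{v_i\le N_1<v_{i+1}\}$. Then

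$$e^{-z}A(z)=\sum_{i=0}^{i_0}2^i\Pr\big(E_i,\ N\equiv0\bmod2^i,\ N\le5v_{i+1}\big).$$

We compare the $i$-th summand with $\Pr(E_i)$. Dropping the last condition changes it by at most

$$2^i\Pr(N_1<v_{i+1},\ N_2>4v_{i+1})\le2^ie^{-v_{i+1}/4}.$$

Here (10) is applied to $N_1$ if $\sqrt{z/2}\ge\frac32\sqrt{v_{i+1}}$, and to $N_2$ otherwise. After this change there are three possibilities.

- For $i=0$, the summand equals $\Pr(E_0)$.
- For $i\ge1$ and $z\ge v_i$, condition on $N_1$ and apply (11) to $N_2$. The error is at most $3e^{-L}\Pr(E_i)$.
- For $i\ge1$ and $z<v_i$, the error is at most $2^i\Pr(N_1\ge v_i)\le2^ie^{-v_i/16}$, by (10) and $(1-2^{-1/2})^2>1/16$.

Summation gives, for all $z\ge0$,

$$\big|e^{-z}A(z)-\Pr(N_1<v_{i_0+1})\big|\le3e^{-L}+\sum_{i\ge0}2^ie^{-16L4^i}+\sum_{i\ge1}2^ie^{-L4^i}\le4e^{-L}.$$

If $\rho(z)\le3R$, then $z\le169R^2\le v_{i_0+1}$, so $\Pr(N_1\ge v_{i_0+1})\le e^{-v_{i_0+1}/16}\le e^{-L}$. This proves (12) in the second case.

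*The outer window.* Let

$$\bar A(z)=\sum_j(ez/j^2)^{j^2},$$

summed over the integers $j\ge0$ with $2R\le|j-\sqrt{z_*}|\le\bar R+1$. By (9), $e^{-z}\bar A(z)\le\sum_je^{-(j-\sqrt z)^2}$. This is at most $1+\sqrt\pi<3$ for all $z$. If $\rho(z)\le R$, it is at most $2e^{-R^2}\sum_{k\ge0}e^{-k^2}\le3e^{-L}$.

If $3R\le\rho(z)\le\bar R$, the index $j=\lfloor\sqrt z\rfloor$ occurs in the sum. With $y=\sqrt z-j$ and $j\ge1$,

$$-\log\big(e^{-z}(ez/j^2)^{j^2}\big)=2jy+y^2-2j^2\log(1+y/j)\le2y^2\le2 .$$

For $j=0$ the left side is $z<1$. Thus $\bar A(z)\ge e^{z-2}$ on this range.

Finally put

$$H=(1+6e^{-L})A+e^2\bar A.$$

Since $e^{-L}\le1/30$, we have $(1+6e^{-L})(1-5e^{-L})\ge1$ and $(1+6e^{-L})(1+5e^{-L})\le1+12e^{-L}$. Together with $3e^2<22.2$, these give all three assertions. □

### 4.4 The generator

Given $0<\varepsilon\le1$, set

$$L=\lceil\log(300r/\varepsilon)\rceil,\qquad D=13d+4L,\qquad R=2\sqrt D,\qquad\bar R=2\sqrt{rD}.$$

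Let $H_k(z)=\sum_{n\in\mathcal N_k}h_{k,n}z^n$ be the polynomial of Lemma 4 for $z_*=z_k$. Only two different polynomials occur. We split the target into the *bulk*, where $\kappa(r-\operatorname{tr}T)\le rD$, and the complementary *tail*.

For the bulk we propose $p$ from the $\nu$-density

$$\frac1{C_1}\prod_kH_k(\kappa\zeta_k),\qquad C_1=\int\prod_kH_k(\kappa\zeta_k)\,d\nu.\tag{13}$$

With $n_{2r}=0$ we have $\prod_k\zeta_k^{n_k}=\prod_kp_k^{n_k}(1-p_k)^{n_{k+1}}$. Hence (13) is a finite mixture indexed by $(n_1,\dots,n_{2r-1})$. In each component the $p_k$ are independent, with laws $\operatorname{Beta}(\alpha_k+n_k,\beta_k+n_{k+1})$. The component has weight $C_1^{-1}\prod_kw_k(n_k,n_{k+1})$, where

$$w_k(n,n')=h_{k,n}\,\kappa^n\,\frac{\mathrm B(\alpha_k+n,\beta_k+n')}{\mathrm B(\alpha_k,\beta_k)}.$$

The indices therefore form a Markov chain. Put $\mathcal N_{2r}=\{0\}$ and $F_{2r}(0)=1$, and compute backwards

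$$F_k(n)=\sum_{n'\in\mathcal N_{k+1}}w_k(n,n')F_{k+1}(n'),\qquad n\in\mathcal N_k.\tag{14}$$

Then $C_1=\sum_nF_1(n)$, and the chain is generated by

$$\Pr(n_1=n)=\frac{F_1(n)}{C_1},\qquad\Pr(n_{k+1}=n'\mid n_k=n)=\frac{w_k(n,n')F_{k+1}(n')}{F_k(n)}.\tag{15}$$

In the tail we have $e^{\kappa\operatorname{tr}T/2}\le e^{r(\kappa-D)/2}$. Applying (6) at concentration $\kappa/2$ gives there

$$e^{\kappa\operatorname{tr}T}\le C_2f_{\Omega(\kappa/2)}(X),\qquad C_2=e^{r(\kappa-D)/2}K(\kappa/2).\tag{16}$$

**Algorithm 1** Generator for the matrix Watson distribution with $\kappa>0$

1. Compute the $H_k$, the tables (14), and $C_1$ and $C_2$. ▷ setup
2. Draw $\xi\sim U(0,1)$. Independently, go to step 3 with probability $C_1/(C_1+C_2)$, and to step 4 otherwise.
3. Draw the $n_k$ from (15), and then independent $p_k\sim\operatorname{Beta}(\alpha_k+n_k,\beta_k+n_{k+1})$. If $\kappa(r-\sum_k\zeta_k)\le rD$ and $\xi\le\prod_k\big(e^{\kappa\zeta_k}/H_k(\kappa\zeta_k)\big)$, **return** the frame (8). Otherwise go to step 2. ▷ bulk
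4. Draw $X\sim f_{\Omega(\kappa/2)}$. If $\kappa(r-\operatorname{tr}T)>rD$ and $\xi\,C_2f_{\Omega(\kappa/2)}(X)\le e^{\kappa\operatorname{tr}T}$, **return** $X$. Otherwise go to step 2. ▷ tail

For $\kappa<0$ we first apply (4), and for $\kappa=0$ we return a uniform frame. The constant $Z(\kappa)$ is never evaluated.

**Theorem 3.** *Let $1\le r\le\min(s,d-s)$, $\kappa\in\mathbb R$ and $0<\varepsilon\le1$, and put $\ell=\log(1/\varepsilon)$. Algorithm 1 returns an exact draw from the matrix Watson distribution, and its rejection constant is at most $1+\varepsilon$. In the cost model of Section 2, the setup takes*

$$O\big((d+\ell)(r^2+(r-1)\ell)\big)$$

*operations, and each sample takes $O(r(ds+\ell))$ expected operations. In particular, uniformly in $\kappa$ and with the setup included:*

1. *a rejection constant of at most $1+e^{-s}$ is attained at expected cost $O(drs)$;*
2. *for $r=s=1$, a rejection constant of at most $1+e^{-d}$ is attained at expected cost $O(d)$.*

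*Proof.* We may assume $\kappa>0$.

*Exactness.* In the bulk, $\kappa u\le\kappa\operatorname{tr}(I-T)\le rD$. By Lemma 2, each $\sqrt{\kappa\zeta_k}$ is then within $\bar R$ of $\sqrt{z_k}$. Lemma 4(1) shows that the acceptance ratio in step 3 is at most one. By (16), the same holds in step 4.

Using Lemma 1 for step 3, one iteration returns a frame in a measurable set $E$ with probability

$$\frac1{C_1+C_2}\left(\int_{E\cap\text{bulk}}e^{\kappa\operatorname{tr}T}d\upsilon+\int_{E\cap\text{tail}}e^{\kappa\operatorname{tr}T}d\upsilon\right).$$

The output therefore has the matrix Watson law, and the rejection constant is $(C_1+C_2)/Z(\kappa)$.

*Mass of the bulk hat.* We have

$$\frac{C_1}{Z(\kappa)}=\int\prod_ke^{-\kappa\zeta_k}H_k(\kappa\zeta_k)\,d\nu_\kappa .$$

On $\{\kappa u\le D\}$, Lemmas 2 and 4(2) bound each factor by $1+35e^{-L}$. On the complement we use Lemmas 3 and 4(3). Since $25^{2r}\le25^d\le e^{13d/4}$,

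$$\frac{C_1}{Z(\kappa)}\le\exp(70re^{-L})+7\cdot25^{2r}e^{-D/4}\le e^{\varepsilon/4}+7e^{-L}.$$

*Mass of the tail hat.* By (5), $m(y)\ge1-b/y$ for $y>0$. Integrating $(\log K)'=rm$ over $[\kappa/2,\kappa]$ gives

$$e^{r\kappa/2}K(\kappa/2)\le2^{rb}K(\kappa).$$

Theorems 1 and 2 give $K(\kappa)\le2^{rc}Z(\kappa)$. Hence

$$\frac{C_2}{Z(\kappa)}\le2^{rd}e^{-rD/2}\le e^{-L}.$$

The rejection constant is thus at most

$$e^{\varepsilon/4}+8e^{-L}\le1+\frac\varepsilon3+\frac{8\varepsilon}{300}\le1+\varepsilon .$$

*Cost.* We have $L=O(r+\ell)$ and $D=O(d+\ell)$. By Lemma 4, the two polynomials are computed in $O(d+\ell)$ operations, and each has at most

$$J=O\Big(\sqrt{(d+\ell)(r+\ell)}\Big)=O(d+\ell)$$

terms. In (14), the level $k=2r-1$ costs $O(J)$, and each of the other $2r-2$ levels costs $O(J^2)$. This gives the bound for the setup.

Drawing from (15) and evaluating all the $H_k$ costs $O(rJ)$. Forming (8) costs $O(drs)$, and so does one execution of step 4. This remains true with the original value of $s$ after the substitution (4), because $P$ and $I-P$ are applied at the same cost. The expected number of iterations is at most two, which gives the bound per sample. The last two statements are the cases $\ell=s$ and $\ell=d$. □

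## 5 Comparison of the two methods

Table 1 compares the worst cases over $\kappa$ when the random and the fixed subspace have the same dimension.

| Case | Best ACG rejection constant | Rejection constant of Algorithm 1 | Expected cost of Algorithm 1, with setup |
|---|---|---|---|
| $r=s=1$ | $\sim\sqrt{de/2}$ | $\le1+e^{-d}$ | $O(d)$ |
| $r=s\le d/2$ | $\ge(d/r)^{r(r+1)/4}$ | $\le1+e^{-r}$ | $O(dr^2)$ |

Table 1: Bounds from Proposition 1 and Theorems 2 and 3.

These are operation counts, and we report no timings. The numerical constants in Section 4 were chosen to keep the proofs short, so the ACG method may well be faster for small $d$ and $r$. A floating-point implementation should store the weights in (14) on a logarithmic scale. We have not analyzed rounding errors.

## 6 Conclusions

For $r\le\min(s,d-s)$, the best ACG envelope for the matrix Watson distribution has a closed form, and its rejection constant is monotone on each side of $\kappa=0$. Its worst case grows rapidly with the rank, and no other choice of the ACG parameter avoids this.

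A mixture of products of beta laws in the bidiagonal model removes this growth. Over the same range of ranks, its rejection constant is at most $1+\varepsilon$ for every concentration. The cost is polynomial in $d$ and $\log(1/\varepsilon)$ and is bounded independently of $\kappa$. For $s=r\le d/2$ and fixed $\varepsilon$, an exact draw with its setup takes the same order of operations as orthonormalizing one Gaussian $d\times r$ matrix.
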